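# The Efficiency of Supremum-Norm Based Tests for the Equality of Several Covariance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations suggest that the supremum-norm based test for equal covariance functions outperforms the $L^2$-norm based test when the curves are highly correlated. We determine how far this is true for an arbitrary covariance function. For the existing test it can fail completely: the test may be powerless where the $L^2$-norm based test has power near one, even though the curves are smooth, stationary and almost perfectly correlated. We replace its constant critical value by a threshold function obtained from a convex program. Against every alternative, the Pitman efficiency of the resulting balanced test is at least a constant times $\kappa$, the share of variance carried by the first principal component of the limiting field. The constant does not depend on the covariance function and tends to one with decreasing significance level. No threshold function improves on $\kappa$ in that limit. As $\kappa\to1$, the balanced test is asymptotically at least as powerful as the $L^2$-norm based test, uniformly over all alternatives and covariance functions. We also find the order of the worst-case efficiency of the original test.

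Short Title: Efficiency of supremum-norm based tests

## 1 Introduction

Many hypotheses about functional data are tested by computing a statistic at each point of the domain and combining the results into one number. The usual choices are the integral and the supremum. They can lead to opposite conclusions on the same data, so one would like to know in advance what each choice can cost.

For the equality of two covariance functions, tests were given by Panaretos et al. (2010) and Fremdt et al. (2013), and Dette and Kokot (2020) used the supremum norm to detect relevant differences. For several samples, Guo and Zhang (2016) studied an $L^2$-norm based statistic $T_n$, and Guo, Zhou and Zhang (2016) proposed a supremum-norm based statistic $T_{\max}$. In their simulations $T_{\max}$ was generally more powerful for highly correlated curves, but they noted that their inequality between the two statistics does not order the powers. Zhang et al. (2013) made the same observation for mean functions and left the same gap.

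Existing power comparisons rely mainly on independence. For independent coordinates, Pinelis (2010) computed the relative efficiencies of $p$-mean tests, and Kock and Preinerstorfer (2023) characterized the consistency sets of $p$-norm based tests. In that setting the supremum-norm based test can be arbitrarily inefficient against dense alternatives. Kock and Preinerstorfer (2024) treat dependent coordinates after whitening them. Hall and Jin (2008) found that strong dependence can favour the maximum over higher criticism for sparse signals.

In this paper, we compare the two kinds of test against all alternatives and under any covariance function. We construct a balanced supremum-norm based test and prove a sharp lower bound on its efficiency, in the spirit of Hodges and Lehmann (1956). The bound involves only the eigenvalues of the limiting field, and requires no stationarity, smoothness or entropy bound. We then show that the conjectured advantage under high correlation holds for the balanced test and fails for $T_{\max}$.

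The construction draws on earlier ideas. Non-constant thresholds appear in the balanced confidence sets of Beran (1988), the short Brownian bands of Kendall et al. (2007) and the fair bands of Liebl and Reimherr (2023). We need a different property, namely a *lower* bound on the false rejection probability on every subset of the domain. It comes from combining the shortfall criterion of Rockafellar and Uryasev (2000) with the dual problem of semi-discrete optimal transport (Aurenhammer et al. 1998).

Section 2 states the main results. Section 3 examines two covariance models, and Section 4 describes how to carry out the test on a grid. All proofs are in the Appendix.

## 2 Main Results

Consider $k$ independent functional samples of sizes $n_1,\dots,n_k$ on $\mathcal T$, a compact interval or a finite grid. We wish to test whether their covariance functions $\gamma_1,\dots,\gamma_k$ are equal. Let $\hat\gamma_i$ and $\hat\gamma$ be the group and pooled sample covariance functions, and put

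$$SSB_n(s,t)=\sum_{i=1}^k(n_i-1)[\hat\gamma_i(s,t)-\hat\gamma(s,t)]^2 .$$

Then $T_{\max}$ is the supremum of $SSB_n$ and $T_n$ is its integral. Write $x=(s,t)$ and $\mathcal X=\{s\le t\}$, and let $\mu$ be the law of two independent uniform points of $\mathcal T$ arranged in increasing order.

Let $n=\sum n_i$, $n_i/n\to\tau_i\in(0,1)$ and $q=k-1$. Under the local alternative

$$\gamma_i=\gamma+(n_i-1)^{-1/2}d_i,\qquad i=1,\dots,k, \tag{2.1}$$

the limit of $SSB_n(x)$ is $|\mathbf W(x)+\boldsymbol\zeta(x)|^2$; see Theorem 3 of Guo, Zhou and Zhang (2016). Here $\mathbf W$ has $q$ independent $GP(0,\varpi)$ components, and $\varpi$ is the common covariance function of the products $v(s)v(t)$ of a centred curve $v$. The *signal* is $\boldsymbol\zeta=\mathbf P(d_1,\dots,d_k)^T$, where the $q$ rows of $\mathbf P$ are orthonormal and orthogonal to $(\sqrt{\tau_1},\dots,\sqrt{\tau_k})$.

Theorems 1–5 are statements about this limit, and Theorems 1–4 use only the following assumptions. They therefore apply also to tests for mean functions, and to maximum-type and sum-type tests for vectors.

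### Assumption A

1. $\mathcal X$ is a compact metric space and $\mu$ is a Borel probability measure with full support.

2. The components of $\mathbf W$ are i.i.d. centred Gaussian processes with continuous paths and variance function $\sigma^2(x)>0$.

3. Signals are bounded Borel functions $\boldsymbol\zeta:\mathcal X\to\mathbb R^q$.

4. The level satisfies $0<\alpha\le0.05$, and the target power satisfies $1/2\le\beta<1$.

A signal arises from (2.1) whenever its components are differences of covariance functions. Indeed, adding $\sqrt{\tau_i}$ times a common covariance function to each $d_i$ leaves $\boldsymbol\zeta$ unchanged. On a grid every signal is of this kind.

Throughout, suprema are essential suprema under $\mu$, and $\|\cdot\|$ is the $L^2(\mu)$ norm. The upper quantiles of $N(0,1)$ and $\chi^2_q$ are $z_p$ and $\chi^2_{q,p}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $k$ and $\beta$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\varpi$, and put

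$$\Lambda=\sum_r\lambda_r=\int\sigma^2d\mu,\qquad H=\Big(\sum_r\lambda_r^2\Big)^{1/2},\qquad \kappa=\lambda_1/\Lambda .$$

For Gaussian curves whose covariance function has eigenvalues $l_1\ge l_2\ge\cdots$, the eigenvalues of $\varpi$ are $2l_rl_{r'}$, $r\le r'$. Hence

$$\kappa=\frac{2l_1^2}{(\sum_r l_r)^2+\sum_r l_r^2}\in[p_1^2,\,2p_1^2], \tag{2.2}$$

where $p_1=l_1/\sum_r l_r$ is the share of the first principal component of the curves.

The $L^2$-norm based test rejects when $\|\mathbf W+\boldsymbol\zeta\|^2>C_2$, the upper $\alpha$-quantile of $\|\mathbf W\|^2$. We set $L_\alpha=C_2-q\Lambda$. A *threshold test* is given by a Borel function $b:\mathcal X\to[0,\infty)$, and rejects when

$$\sup_x\{|\mathbf W(x)+\boldsymbol\zeta(x)|/\sigma(x)-b(x)\}>0 .$$

This class contains $T_{\max}$, its studentized version and every other positively weighted supremum-norm based test.

For a test with power function $\Pi$, define

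$$\theta(\boldsymbol\zeta)=\inf\{\theta>0:\Pi(\theta\boldsymbol\zeta)\ge\beta\},\qquad R=\sup\{\|\boldsymbol\zeta\|:\Pi(\boldsymbol\zeta)<\beta\}.$$

The subscripts $2$, $\max$ and $B$ refer to $T_n$, $T_{\max}$ and the balanced test defined below. Since signals scale as $\sqrt n$, the Pitman efficiency of a test relative to $T_n$ is $\theta_2^2(\boldsymbol\zeta)/\theta^2(\boldsymbol\zeta)$. Its *least efficiency* is

$$e=\inf_{\|\boldsymbol\zeta\|>0}\theta_2^2(\boldsymbol\zeta)/\theta^2(\boldsymbol\zeta).$$

We now define the new test. Let $\mathbf U=\mathbf W/\sigma$ and $d\nu=\sigma^2d\mu/\Lambda$. For $A\subset\mathcal X$ put $S_A=\sup_{x\in A}\{|\mathbf U(x)|-b(x)\}$, and write $S=S_{\mathcal X}$. A *balanced test* is a threshold test whose threshold minimizes the convex criterion

$$\Psi(b)=\mathrm E\,S_++\alpha\int b\,d\nu \tag{2.3}$$

over nonnegative $b\in L^1(\nu)$. When $\mathcal X$ is a single point, this gives the usual $\chi^2$ critical value.

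Let $\pi_v$ be the probability that a uniform unit vector in $\mathbb R^q$ has first coordinate at least $v$. We allow $0<v<1$, and also $v=1$ when $k=2$, in which case $\pi_v=1/2$. With $Z\sim N(0,1)$, put

$$B^2=\inf_v\,v^{-2}\,\mathrm E\{(Z+z_{1-\beta})^2\mid Z>z_{\alpha\pi_v}\},\qquad K(\alpha)=\frac{\chi^2_{q,\alpha}-q}{B^2}.$$

**Theorem 1.** *Under Assumption A, a balanced test exists, and every balanced test has the following properties.*

*(a) Its level is exactly $\alpha$, and for every Borel set $A$ of positive measure,*

$$P(S_A=S\ge0)\ge\alpha\nu(A). \tag{2.4}$$

*(b) If $y>0$ and $\eta=\nu\{|\boldsymbol\zeta|\ge y\sigma\}>0$, then $\Pi_B(\boldsymbol\zeta)\ge\Phi(vy-z_{\alpha\pi_v\eta})$ for each allowed $v$.*

*(c) We have $R_B^2\le B^2\Lambda$ and*

$$e_B\ge\frac{L_\alpha}{B^2\Lambda}\ge K(\alpha)\,\kappa. \tag{2.5}$$

*Moreover, $K(\alpha)\ge c$ for all $\alpha\le0.05$, and $K(\alpha)\to1$ as $\alpha\to0$.*

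For $k=2$, $\alpha=0.05$ and $\beta=0.8$, we get $B^2\approx10.23$ and $K(\alpha)>0.27$. A single two-sided $z$-test requires a squared standardized effect of $7.85$. Thus the balanced test needs at most $1.31$ times the sample size of one $z$-test at the root mean square effect $\|\boldsymbol\zeta\|/\sqrt\Lambda$, however many points it examines and however they are correlated.

There is no reverse bound. By (b), a signal equal to $y\sigma$ in length on a set of measure $\eta$, and zero elsewhere, is detected once $y^2$ is of order $\log(1/\eta)$. The $L^2$-norm based test needs $y^2\ge L_\alpha/(\Lambda\eta)$, by Lemma 2 in the Appendix.

The next theorem shows that (2.5) is sharp in two senses.

**Theorem 2.** *(a) Under Assumption A, every family of threshold tests of level at most $\alpha$ satisfies $\limsup_{\alpha\to0}e\le\kappa$. In particular, $e_B\to\kappa$, and the best lower bound valid at all levels has order $\kappa$.*

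*(b) Let $k=2$. For any $\lambda_1\ge\dots\ge\lambda_N>0$ there is a Gaussian field with these eigenvalues such that, for every $\alpha\le0.05$, every threshold test of level at most $\alpha$ has $e\le CL_\alpha/(B^2\Lambda)$.*

Part (a) is a slope calculation of the kind introduced by Bahadur (1960). Part (b) concerns general Gaussian fields, which need not come from a covariance testing problem.

Under high correlation the loss of a constant factor disappears at every fixed level.

**Theorem 3.** *Fix $k$, $\alpha\le0.05$ and $\varepsilon>0$. There is $\kappa_0<1$ such that, for every field satisfying Assumption A with $\kappa\ge\kappa_0$,*

$$\Pi_B(\boldsymbol\zeta)\ge\Pi_2(\boldsymbol\zeta)-\varepsilon\quad\text{for all signals }\boldsymbol\zeta .$$

By (2.2), it suffices for Gaussian curves that their first principal component explains a share $\sqrt{\kappa_0}$ of their variance. The remaining components may be arbitrarily rough. Our proof does not give a useful numerical value of $\kappa_0$.

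We now return to $T_{\max}$. Let $M_A=\sup_A|\mathbf W|$ and $M=M_{\mathcal X}$, and let $c_\infty$ be the upper $\alpha$-quantile of $M$. Put $g_\alpha=c_\infty-\operatorname{Med}M$, $\omega^2=\operatorname{Var}M$ and

$$\delta(\eta)=\sup_{\mu(A)\ge\eta}(\mathrm EM-\mathrm EM_A),\qquad \Delta^2=\int_0^1\delta^2(\eta)\,d\eta .$$

The quantity $\Delta$ is large when a substantial part of the domain stays far below the maximum.

**Theorem 4.** *Under Assumption A, $e_{\max}\asymp L_\alpha/R_{\max}^2$ and*

$$c\{g_\alpha+(\Delta-C\omega)_+\}\le R_{\max}\le C(g_\alpha+\omega+\Delta). \tag{2.6}$$

*Moreover, with $\sigma_*=\max_x\sigma(x)$ and $H/0=\infty$,*

$$\inf_{\alpha\le0.05}e_{\max}\asymp\min\Big\{\frac{\lambda_1}{\sigma_*^2},\ \frac H{\Delta^2}\Big\}. \tag{2.7}$$

The two sides of (2.6) have the same order whenever $\omega\le g_\alpha$, and (2.7) needs no such condition. Compared with $\kappa=\lambda_1/\Lambda$, formula (2.7) shows two losses. The average variance $\Lambda$ is replaced by the largest variance, and the term $\Delta$ appears. Balancing removes both.

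## 3 Studies of Two Covariance Models

The main simulations of Guo, Zhou and Zhang (2016) use $l_r=\rho^{r-1}$. Up to a negligible truncation error, (2.2) gives $\kappa=(1-\rho)^2(1+\rho)$ for Gaussian curves.

Table 1: The efficiency index in the simulation model.

| $\rho$ | 0.1 | 0.3 | 0.5 |
|---|---|---|---|
| $\kappa$ | 0.891 | 0.637 | 0.375 |

The ordering agrees with the decline in the relative power of $T_{\max}$ that they observed. Our second model shows that a large $\kappa$ alone does not protect $T_{\max}$. On $\mathcal T=[0,1]$, consider Gaussian curves with

$$\gamma(s,t)=1-\varepsilon^2+\varepsilon^2r(s,t),\qquad r(s,t)=\frac1D\sum_{j=1}^D\cos\{2\pi10^j(s-t)\}. \tag{3.1}$$

These curves are stationary and analytic, and all their correlations are at least $1-2\varepsilon^2$. For a fixed unit vector $\mathbf e$, take

$$\boldsymbol\zeta_D=D^{1/4}(1-r^2)^{\lfloor\sqrt D\rfloor}\,\mathbf e .$$

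A polynomial in $r$ is a difference of covariance functions, so this signal arises from (2.1).

**Theorem 5.** *For each $k$ there is $\varepsilon_0>0$ such that, for any fixed $\varepsilon\in(0,\varepsilon_0)$ and $\alpha\le0.05$,*

$$\limsup_{D\to\infty}\Pi_{\max}(\boldsymbol\zeta_D)\le\alpha,\qquad \Pi_2(\boldsymbol\zeta_D)\to1,\qquad \Pi_B(\boldsymbol\zeta_D)\to1 .$$

The failure comes from the product structure of a covariance function. The noise contains a term $Y(s)+Y(t)$, which is largest when $s$ and $t$ are at the same peak of $Y$. Such pairs set the critical value, and that value is too high for almost all other pairs.

## 4 Application to Functional Data Observed on a Grid

Let $\mathcal T$ be a fixed finite grid. Suppose that $SSB_n$ has the limit described in Section 2, and let $\hat\varpi$ be a positive semidefinite, consistent estimator of $\varpi$. For Gaussian curves one may take

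$$\hat\varpi[(s_1,t_1),(s_2,t_2)]=\hat\gamma(s_1,s_2)\hat\gamma(t_1,t_2)+\hat\gamma(s_1,t_2)\hat\gamma(s_2,t_1).$$

For non-Gaussian groups with a common finite fourth-moment structure, one may take the pooled sample covariance of the residual products. Let $\hat\sigma$, $\hat\nu$ and $\hat b$ be computed from $\hat\varpi$ as in Section 2.

**Theorem 6.** *On a finite grid the minimizer of (2.3) is unique. The test that rejects when $SSB_n(x)>\hat\sigma^2(x)\hat b^2(x)$ for some $x$ has rejection probability converging to $\Pi_B(\boldsymbol\zeta)$. In particular, its asymptotic level is $\alpha$.*

The bounds of Theorems 1 and 3 thus apply to this test, with constants that do not depend on the grid. In practice the expectation in (2.3) is approximated with simulated copies $\mathbf U_1,\dots,\mathbf U_N$. This gives the linear program

$$\min\ \frac1N\sum_{j}y_j+\alpha\sum_x\hat\nu(x)b(x)\quad\text{subject to}\quad y_j\ge0,\ \ b(x)\ge0,\ \ y_j+b(x)\ge|\mathbf U_j(x)| .$$

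We have not studied the Monte Carlo error or the finite-sample performance, and we do not claim that the balanced test is more powerful than $T_{\max}$ against every alternative.

## Appendix

We use two classical results about a continuous function $F$ of a centred Gaussian element of a separable Banach space.

**(G1)** (Borell 1975; Sudakov and Tsirelson 1978.) If $F$ is $L$-Lipschitz along the Cameron–Martin space and $P(F\ge a)\ge p$, then $P(F\ge a-Lr)\ge\Phi(r-z_p)$ for $r\ge0$. In particular, $P(|F-\operatorname{Med}F|>Lr)\le2\Phi(-r)$. This applies to any finite supremum of affine functionals with variances at most $L^2$.

**(G2)** (Ehrhard 1983.) If $F$ is convex, then $\psi_F(r)=\Phi^{-1}\{P(F\le r)\}$ is concave.

By (G2), $F$ is distributed as a convex nondecreasing function of $Z$. Hence $\operatorname{Med}F\le\mathrm EF$ (Kwapień 1994). Its distribution function is concave above the median, is strictly increasing where it lies in $(0,1)$, and can jump only at the left end of the support.

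Gaussian measures are also log-concave. So for each test considered, $1-\Pi(\theta\boldsymbol\zeta)$ is even and log-concave in $\theta$, and therefore nonincreasing for $\theta\ge0$. Below we write $\chi=(\chi^2_{q,\alpha})^{1/2}$.

**Lemma 1.** *Let $\mathbf V$ be an $\mathbb R^q$-valued field whose law is invariant under orthogonal transformations of $\mathbb R^q$. Let $\mu(A)>0$, let $b$ be a real Borel function and let $\mathbf e(x)$ be a Borel field of unit vectors. Put*

$$F=\sup_{x\in A}\{|\mathbf V(x)|-b(x)\},\qquad F'=\sup_{x\in A}\Big\{\max_{|\mathbf u|=1,\ \mathbf u^T\mathbf e(x)\ge v}\mathbf u^T\mathbf V(x)-b(x)\Big\}.$$

*Then $P(F'>r)\ge\pi_vP(F>r)$ for every $r$, and the same holds with $\ge r$ in both events.*

We call $F'$ the *cap version* of $F$ around $\mathbf e$.

*Proof.* Fix a path with $F>r$. The set $A'=\{x\in A:|\mathbf V(x)|-b(x)>r\}$ has positive measure. Let $\mathbf O$ be an independent uniform orthogonal matrix. At each $x\in A'$, the inner maximum for $\mathbf O\mathbf V(x)$ equals $|\mathbf V(x)|$ with probability at least $\pi_v$. The expected fraction of $A'$ on which this happens is at least $\pi_v$. Hence the fraction is positive with probability at least $\pi_v$, and then $F'(\mathbf O\mathbf V)>r$. Since $\mathbf O\mathbf V$ has the law of $\mathbf V$, the first claim follows. The second follows by taking limits in $r$. $\square$

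**Lemma 2.** *We have $L_\alpha\ge\lambda_1(\chi^2_{q,\alpha}-q)$ and $L_\alpha\ge c(\lambda_1z_\alpha^2+H)$. For every nonzero signal,*

$$L_\alpha\le\theta_2^2(\boldsymbol\zeta)\|\boldsymbol\zeta\|^2\le CL_\alpha .$$

*Consequently every threshold test satisfies $L_\alpha/R^2\le e\le CL_\alpha/R^2$.*

*Proof.* We differentiate in the weights, as in Székely and Bakirov (2003). Let $Q=\sum_ja_j\xi_j^2$ be a finite sum, with $a_j>0$ and independent standard normal $\xi_j$, and let $r\ge2\max_ja_j$. Let $f$ and $f_j$ be the densities of $Q$ and $Q+a_j\chi^2_2$, the added term being independent. Then $f=f_j+2a_jf_j'$. At $y=\mathrm EQ+r$,

$$\frac{\partial}{\partial a_j}P(Q-\mathrm EQ>r)=f_j(y)-f(y)=-2a_jf_j'(y)\ge0 .$$

The last inequality follows from (G2), because $y$ is at least the mean of $Q+a_j\chi^2_2$. Thus deleting terms cannot increase this tail probability. By taking limits, the same holds for summable infinite sequences of weights.

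With equal weights we obtain $\chi^2_{q,\alpha}-q\ge\chi^2_{1,\alpha}-1>2$. Now take $Q=\|\mathbf W\|^2$, whose weights are the $\lambda_r$, each repeated $q$ times. Keeping only the first $q$ terms gives

$$L_\alpha\ge\lambda_1(\chi^2_{q,\alpha}-q)\ge c\lambda_1z_\alpha^2 .$$

If $\lambda_1/H$ is below a small absolute constant, the Berry–Esseen theorem gives $P(Q-\mathrm EQ>\sqrt{2q}H)>0.1$, so $L_\alpha\ge H$. Otherwise $L_\alpha\ge2\lambda_1\ge cH$.

The convex function $\|\mathbf W+\boldsymbol\zeta\|^2$ has mean $q\Lambda+\|\boldsymbol\zeta\|^2$. If $\Pi_2(\boldsymbol\zeta)\ge1/2$, then $C_2$ is at most its median, and hence at most its mean. So $\|\boldsymbol\zeta\|^2\ge L_\alpha$. Its variance is at most $2qH^2+4\lambda_1\|\boldsymbol\zeta\|^2$, so Chebyshev's inequality gives $\Pi_2(\boldsymbol\zeta)\ge\beta$ when $\|\boldsymbol\zeta\|^2\ge CL_\alpha$. Finally, monotonicity along rays gives $R=\sup_{\boldsymbol\zeta}\theta(\boldsymbol\zeta)\|\boldsymbol\zeta\|$. $\square$

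**Proof of Theorem 1.** *Existence.* Since $\Psi(0)<\infty$, a minimizing sequence is bounded in $L^1(\nu)$. By the theorem of Komlós (1967), such a sequence has a subsequence whose arithmetic means $b_m$ converge almost everywhere to an integrable function $b$. These means are still minimizing, by convexity. For each path, $S(b)\le\liminf S(b_m)$. Fatou's lemma then gives $\Psi(b)\le\liminf\Psi(b_m)$.

*Part (a).* For $y>0$, the inequality $\Psi(b+y)\ge\Psi(b)$ gives $yP(S\ge y)\le\alpha y$. Hence $P(S>0)\le\alpha$.

Every threshold test of level at most $\alpha$ satisfies

$$b\ge\chi\quad\text{almost everywhere.} \tag{A.1}$$

To see this, suppose $b\le\chi'<\chi$ on a set $A$ of positive measure, and take $x_0$ in the support of $\mu$ restricted to $A$. By continuity, $S\ge|\mathbf U(x_0)|-\chi'$, so the level exceeds $\alpha$.

Thus $b-y1_A$ is admissible in (2.3) for $0<y<\chi$. This change increases $S_+$ by at most $y1\{S_A>S_+-y\}$, and decreases the second term of $\Psi$ by $\alpha y\nu(A)$. Therefore $P(S_A>S_+-y)\ge\alpha\nu(A)$. Letting $y\downarrow0$ proves (2.4).

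In particular, $P(S\ge0)\ge\alpha$. By (A.1), $P(S<0)\ge P(\sup|\mathbf U|<\chi)>0$. So $S$ has no atom at zero by (G2), and the level is exactly $\alpha$.

*Part (b).* Let $A=\{|\boldsymbol\zeta|\ge y\sigma\}$, and let $S_A'$ be the cap version of $S_A$ around $\boldsymbol\zeta/|\boldsymbol\zeta|$. By (2.4) and Lemma 1, $P(S_A'\ge0)\ge\alpha\pi_v\eta$. The test rejects whenever $S_A'>-vy$. Since $S'_A$ is $1$-Lipschitz, (G1) proves the claim.

*Part (c).* If $\Pi_B(\boldsymbol\zeta)<\beta$, part (b) gives

$$\nu\{v|\boldsymbol\zeta|/\sigma\ge y\}\le\frac{P(Z+z_{1-\beta}\ge y)}{\alpha\pi_v},\qquad y>0. \tag{A.2}$$

So under $\nu$, the variable $v|\boldsymbol\zeta|/\sigma$ is stochastically smaller than $Z+z_{1-\beta}$ conditioned on $Z>z_{\alpha\pi_v}$. Since $\|\boldsymbol\zeta\|^2=\Lambda\int|\boldsymbol\zeta|^2\sigma^{-2}d\nu$, we obtain $R_B^2\le B^2\Lambda$. Lemma 2 now gives (2.5).

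As $\alpha\to0$, we have $\chi^2_{q,\alpha}-q\sim z_\alpha^2$, and for each fixed $v$ the conditional expectation in $B^2$ is also asymptotic to $z_\alpha^2$. Letting $v\uparrow1$ and using $B\ge z_\alpha$ gives $K(\alpha)\to1$. Taking $v=1/2$ gives $B\le Cz_\alpha$ for all $\alpha\le0.05$, and so $K(\alpha)\ge c$. $\square$

**Proof of Theorem 2.** (a) Take $\boldsymbol\zeta=\sigma\mathbf e$ with a fixed unit vector $\mathbf e$, so that $\|\boldsymbol\zeta\|^2=\Lambda$. Choose $a$ with $P(\sup|\mathbf U|\le a)>1/2$. By (A.1), every threshold test of level at most $\alpha$ has $\theta(\boldsymbol\zeta)\ge\chi-a$.

Next choose $a'$ with $P(\|\mathbf W\|<a')\ge\beta$. The triangle inequality and (G1) give

$$\theta_2(\boldsymbol\zeta)\sqrt\Lambda\le\sqrt{C_2}+a'\le\sqrt{\lambda_1}\,z_\alpha+\operatorname{Med}\|\mathbf W\|+a'. \tag{A.3}$$

Since $\chi\sim z_\alpha$, the efficiency at this signal is at most $\kappa+o(1)$.

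(b) Let $\mu$ be uniform on $\mathcal X=\{-1,1\}^N$, and let $W(x)=\sum_r\sqrt{\lambda_r}\,x_r\xi_r$. Then $\sigma^2=\Lambda$ and $M=\sum_r\sqrt{\lambda_r}|\xi_r|$.

The probability $P(|W|\le\sigma b\text{ everywhere})$ is log-concave in $b$, and is unchanged when $b$ is composed with coordinate sign changes. Averaging over these changes shows that a test of level at most $\alpha$ has $\int\sigma b\,d\mu\ge c_\infty$.

Let $m'$ be the $0.6$-quantile of $M$, and put $\zeta=(\sigma b-m')_+$. Under this signal the test accepts whenever $|W|\le\min(\sigma b,m')$ everywhere. That event has probability at least $0.55$. Therefore $R\ge\int\zeta\,d\mu\ge c_\infty-m'$.

The variable $M$ has variance $(1-2/\pi)\Lambda$ and a log-concave density, which is therefore at most $(\operatorname{Var}M)^{-1/2}$. Hence $c_\infty-m'\ge c\sqrt\Lambda$ at $\alpha=0.05$. By (G2), $c_\infty$ is convex in $z_\alpha$, so $c_\infty-m'\ge cz_\alpha\sqrt\Lambda$ for all $\alpha\le0.05$. Lemma 2 and $B\le Cz_\alpha$ finish the proof. $\square$

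**Proof of Theorem 3.** Suppose the claim fails for some $\varepsilon<1/2$. Then there is a sequence of fields and signals with $\kappa\to1$ and $\Pi_B(\boldsymbol\zeta)<\Pi_2(\boldsymbol\zeta)-\varepsilon$. Limits are taken along this sequence.

Put $\mathbf f=\boldsymbol\zeta/\sigma$, and let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm. By (A.2) with $\beta=1-\varepsilon$, the functions $|\mathbf f|^2$ are uniformly integrable under their measures $\nu$.

Write $\mathbf U(x)=a(x)\mathbf Z+\mathbf Y(x)$, where $\mathbf Z\sim N(\mathbf0,\mathbf I_q)$ holds the standardized first principal component scores and $\mathbf Y$ is independent of $\mathbf Z$. Each component of $\mathbf Y(x)$ has variance $1-a^2(x)$, and $\int a^2d\nu=\kappa$. Multiplying $\mathbf U(x)$ and $\mathbf f(x)$ by the sign of $a(x)$ changes neither test, so we may assume $a\ge0$. Put

$$\varrho=(1-\kappa)^{1/4},\qquad G=\{x:1-a^2(x)\le\varrho^2\}.$$

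Markov's inequality gives $\nu(G^c)\le\varrho^2\to0$.

For $A\subset G$ of positive measure, let $V_A=\sup_A(|\mathbf Y|-b)$. Let $m(A)$ be its median, and let $V_A'$ be any cap version of it. Both $V_A$ and $V_A'$ are $\varrho$-Lipschitz. For fixed $v$, Lemma 1 and (G1) give

$$V_A=m(A)+o_P(1),\qquad V_A'\ge m(A)-o_P(1), \tag{A.4}$$

uniformly in $A$ and in the centres of the caps. These bounds hold conditionally on $\mathbf Z$, so the set and the centres may depend on $\mathbf Z$.

*Step 1.* We have $S_G\le|\mathbf Z|+V_G$, and $P(S_G\ge0)\ge\alpha\nu(G)\to\alpha$ by (2.4). Hence $m(G)\ge-\chi-o(1)$.

*Step 2.* Fix $\eta>0$, and let $A\subset G$ satisfy $\nu(A)\ge\eta$. By (2.4), $S_A\ge S_G$ with probability at least $\alpha\eta$. With caps centred at $\mathbf Z/|\mathbf Z|$,

$$S_A\le|\mathbf Z|+V_A,\qquad S_G\ge v(1-\varrho^2)|\mathbf Z|+V_G' .$$

With probability at least $\alpha\eta/2$, both $S_A\ge S_G$ and $|\mathbf Z|^2\le\chi^2_{q,\alpha\eta/2}$ hold. So (A.4) yields

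$$m(A)\ge m(G)-(1-v)(\chi^2_{q,\alpha\eta/2})^{1/2}-o(1).$$

Letting $v\uparrow1$ and using Step 1, we obtain $m(A)\ge-\chi-o(1)$, uniformly over such $A$.

*Step 3.* Fix $u\in(0,1)$, and define

$$A(\mathbf Z)=\{x\in G:|a(x)\mathbf Z+\mathbf f(x)|>\chi+2u\}.$$

Choose $v$ with $v(\chi+2u)\ge\chi+u$, and centre the caps at the directions of $a\mathbf Z+\mathbf f$. On the event $\nu(A(\mathbf Z))\ge\eta$, Step 2 and (A.4) give

$$\sup(|\mathbf U+\mathbf f|-b)\ge\chi+u+V'_{A(\mathbf Z)}\ge u-o_P(1).$$

So the probability that this event occurs and the balanced test accepts tends to zero. On the complementary event,

$$\|a\mathbf Z+\mathbf f\|_\nu^2\le(\chi+2u)^2+2|\mathbf Z|^2(\eta+\varrho^2)+2\sup_{\nu(E)\le\eta+\varrho^2}\int_E|\mathbf f|^2d\nu .$$

Since $\eta$ is arbitrary, uniform integrability gives

$$\Pi_B(\boldsymbol\zeta)\ge P(\|a\mathbf Z+\mathbf f\|_\nu>\chi+3u)-o(1). \tag{A.5}$$

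*Step 4.* The $L^2$-norm based test rejects when $\|\mathbf U+\mathbf f\|_\nu^2>C_2/\Lambda$. We have $C_2/\Lambda\ge\kappa\chi^2$ and $\mathrm E\|\mathbf Y\|_\nu^2=q(1-\kappa)\to0$. Hence

$$\Pi_2(\boldsymbol\zeta)\le P(\|a\mathbf Z+\mathbf f\|_\nu>\chi-u)+o(1). \tag{A.6}$$

Up to an additive constant, $\|a\mathbf Z+\mathbf f\|_\nu^2$ equals $\kappa|\mathbf Z+\mathbf f_0|^2$ for a nonrandom vector $\mathbf f_0$. Conditioning on all but one coordinate of $\mathbf Z$ shows that it falls in an interval of length $\ell$ with probability at most $\sqrt{\ell/\kappa}$. Therefore (A.5) and (A.6) give

$$\limsup\{\Pi_2(\boldsymbol\zeta)-\Pi_B(\boldsymbol\zeta)\}\le C\sqrt{(\chi+1)u}.$$

This is smaller than $\varepsilon$ for small $u$, a contradiction. $\square$

**Proof of Theorem 4.** The relation $e_{\max}\asymp L_\alpha/R^2_{\max}$ is in Lemma 2. Write $m=\mathrm EM$, and note that $m-\omega\le\operatorname{Med}M\le m$.

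*Upper bound in (2.6).* Suppose $\Pi_{\max}(\boldsymbol\zeta)<\beta$. Let $A=\{|\boldsymbol\zeta|\ge y\}$ with $y>0$ and $\mu(A)\ge\eta>0$. Let $M'$ be the cap version of $M_A$ around $\boldsymbol\zeta/|\boldsymbol\zeta|$, with $v=1/2$. Write $\psi=\psi_{M'}$ and $z^*=z_{\pi_{1/2}/2}$.

Put $r_0=m-2\omega-4\delta(\eta)$. Chebyshev's inequality for $M$ and Markov's inequality for $M-M_A\ge0$ give $P(M_A>r_0)\ge1/2$. By Lemma 1, $\psi(r_0)\le z^*$. Since $M'\le M$, Chebyshev's inequality also gives $\psi(r_1)\ge z^*+1$ for $r_1=m+C\omega$. By concavity,

$$\psi(r)\le z^*-\frac{r_0-r}{r_1-r_0},\qquad r\le r_0 .$$

Acceptance implies $M'\le c_\infty-y/2$, so $\psi(c_\infty-y/2)>-z_{1-\beta}$. It follows that

$$y/2\le c_\infty-r_0+(z^*+z_{1-\beta})(r_1-r_0)\le C\{g_\alpha+\omega+\delta(\eta)\}.$$

This bounds the decreasing rearrangement of $|\boldsymbol\zeta|$ at $\eta$. Squaring and integrating over $\eta$ proves the upper bound.

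*Lower bound in (2.6).* A constant signal of length less than $g_\alpha$ has power below $1/2$. Thus $R_{\max}\ge g_\alpha$.

Next put $y_i=2^iJ\omega$ for $i\ge0$, where $J\ge4$ is an absolute constant to be chosen. Let $\eta_i$ be the Lebesgue measure of $\{\eta\in(0,1]:\delta(\eta)>y_i\}$. Only finitely many $\eta_i$ are positive. For each of these, choose $A_i$ with $\mu(A_i)\ge\eta_i/2$ and $\mathrm EM_{A_i}<m-y_i$.

Write $\psi_i=\psi_{M_{A_i}}$ and $\epsilon_i=4^{-i}J^{-2}$. By (G2), $\psi_i(m-y_i)\ge0$. By Chebyshev's inequality for $M$, $\psi_i(m+y_i)\ge z_{\epsilon_i}$. Concavity gives $\psi_i(m-y_i/2)\ge z_{\epsilon_i}/4$. Since $c_\infty\ge m-y_i/4$, for large $J$ we have

$$\sum_iP(M_{A_i}+y_i/4>c_\infty)\le\sum_{i\ge0}\Phi(-z_{\epsilon_i}/4)\le\sum_{i\ge0}\epsilon_i^{1/32}<0.4 .$$

A signal of pointwise length $h=\max_i(y_i/4)1_{A_i}$ therefore has power at most $\alpha+0.4<1/2$. Integrating over level sets gives

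$$\|h\|^2\ge\frac3{128}\sum_iy_i^2\eta_i,\qquad \Delta^2\le y_0^2+4\sum_iy_i^2\eta_i .$$

Hence $R_{\max}^2\ge c(\Delta^2-J^2\omega^2)$, which completes (2.6).

*Proof of (2.7).* By (G1), $g_\alpha\le\sigma_*z_\alpha$ and $\omega\le C\sigma_*$. Lemma 2 and (2.6) give

$$e_{\max}\ge c\,\frac{\lambda_1z_\alpha^2+H}{\sigma_*^2z_\alpha^2+\Delta^2}\ge c\min\Big\{\frac{\lambda_1}{\sigma_*^2},\frac H{\Delta^2}\Big\}.$$

Conversely, as $\alpha\to0$, we have $R_{\max}\ge\sigma_*z_\alpha-\operatorname{Med}M$, and $L_\alpha\le\lambda_1z_\alpha^2\{1+o(1)\}$ by (A.3). So the infimum is at most $C\lambda_1/\sigma_*^2$.

At $\alpha=0.05$, Chebyshev's inequality gives $L_\alpha\le CH$. If $\Delta$ exceeds a sufficiently large multiple of $\sigma_*$, then (2.6) gives $e_{\max}\le CH/\Delta^2$. Otherwise $H/\Delta^2\ge c\lambda_1/\sigma_*^2$, and the previous bound suffices. $\square$

**Proof of Theorem 5.** Let $\mathbf h(t)\in\mathbb R^{2D}$ be the unit vector with entries $D^{-1/2}\cos(2\pi10^jt)$ and $D^{-1/2}\sin(2\pi10^jt)$. Put $\mathbf p(t)=(\sqrt{1-\varepsilon^2},\,\varepsilon\mathbf h(t)^T)^T$.

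The components of $\mathbf W$ can be written as $\mathbf p(s)^T\mathbf G_i\mathbf p(t)$. Here the $\mathbf G_i$ are independent symmetric Gaussian matrices, with independent entries of variance $2$ on the diagonal and $1$ above it. Their operator norms are at most $C\sqrt D$ with probability tending to one. Thus, uniformly in $s$ and $t$,

$$\big|\mathbf W(s,t)-\varepsilon'\mathbf N\{\mathbf h(s)+\mathbf h(t)\}\big|\le\{C\varepsilon^2+o_P(1)\}\sqrt D,$$

where $\varepsilon'=\varepsilon\sqrt{1-\varepsilon^2}$ and $\mathbf N$ is a $q\times2D$ standard Gaussian matrix.

The operator norm of $\mathbf N$ is $\sqrt{2D}\{1+o_P(1)\}$. On $A=\{|r|\le0.1\}$ we have $|\mathbf h(s)+\mathbf h(t)|\le\sqrt{2.2}$. Hence

$$M_A\le\{2.1\varepsilon'+C\varepsilon^2+o_P(1)\}\sqrt D .$$

The first coordinate of $\mathbf N\mathbf h(t)$ is $D^{-1/2}\sum_jR_j\cos(2\pi10^jt-\phi_j)$, where the $R_j$ are i.i.d. with mean $\sqrt{\pi/2}$. Match the phases for $j=1,2,\dots,D$ in turn, moving $t$ modulo one by at most $10^{-j}/2$ at step $j$. At the end, every phase error is at most $\pi/9$. Taking $s=t$ and using $2\cos(\pi/9)\sqrt{\pi/2}>2.35$ gives

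$$M\ge\{2.35\varepsilon'-C\varepsilon^2-o_P(1)\}\sqrt D .$$

For sufficiently small $\varepsilon$, these two bounds imply $P(M_A+D^{1/4}>c_\infty)\to0$.

Outside $A$ we have $|\boldsymbol\zeta_D|\le u_D=D^{1/4}\,0.99^{\lfloor\sqrt D\rfloor}$. Therefore

$$\Pi_{\max}(\boldsymbol\zeta_D)\le P(M>c_\infty-u_D)+o(1).$$

The field $\mathbf W$ is a linear function of $O(D^2)$ standard normal variables. Multiplying them by $c_\infty/(c_\infty-u_D)$ changes their law by $O(Du_D)=o(1)$ in total variation. The last probability thus tends to $\alpha$.

Finally, $\int r^2d\mu=1/(2D)$, so $\|\boldsymbol\zeta_D\|^2\ge\sqrt D(1-D^{-1/2})\to\infty$. Also $\Lambda\le2$, and $C_2\le q\Lambda/\alpha$ by Markov's inequality. Hence $\Pi_2(\boldsymbol\zeta_D)\to1$. Theorem 1(c), applied for each $\beta<1$, gives $\Pi_B(\boldsymbol\zeta_D)\to1$. $\square$

**Proof of Theorem 6.** Let $b$ and $b'$ be minimizers. Write $F_b=S_+(b)$, regarded as a continuous function on the support of $\mathbf W$, which is a linear space. Convexity and minimality force $F_{(b+b')/2}=(F_b+F_{b'})/2$ almost surely, and hence throughout the support.

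Each of these functions is a maximum over $x\in\mathcal X$ and one extra index with value zero. An index attaining $F_{(b+b')/2}$ must therefore attain both $F_b$ and $F_{b'}$. So $F_b-F_{b'}$ takes only finitely many values. It is continuous and vanishes at the origin, and thus vanishes identically.

By (2.4) with $A=\{x\}$, with positive probability

$$|\mathbf U(x)|-b(x)=F_b=F_{b'}\ge|\mathbf U(x)|-b'(x).$$

Hence $b'\ge b$, and $b'=b$ by symmetry.

The criterion $\Psi$ is jointly continuous in $(\varpi,b)$ where $\sigma>0$. Its minimizers are locally bounded, because $\alpha\nu(x)b(x)\le\Psi(0)$. Uniqueness then makes the minimizer continuous in $\varpi$, so $\hat b\to b$ and $\hat\sigma\to\sigma$ in probability. Each $|\mathbf W(x)+\boldsymbol\zeta(x)|$ has a continuous distribution, and Slutsky's theorem completes the proof. $\square$
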